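# Sharp bounds on the topology of the feasible region of max-min fuzzy relational equalities generalizing the vertex cover problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The solution set of a consistent classical max-min system is contractible. This paper asks which shapes are possible for the equalities $\max_j\min\{a_{ij},x_i,x_j\}=b_i$ of Ghodousian and Mollakazemiha. It is shown that every compact polyhedron occurs. Nevertheless, for $n\ge 2$ equations in $n$ unknowns, the Betti numbers of the feasible region sum to at most $2^{n-2}$. This Bézout-type bound is attained for every $n$, and the extremal systems are determined. For near-optimal sets of a nonnegative linear objective, and for matrices with $n$ columns and arbitrarily many rows, the exact exponential growth rate is $1+\sqrt2$. If the right-hand side takes $k\ge2$ values, these sets have at most $2^{kn/(k+1)}$ components, a sharp multilevel counterpart of the Moon–Moser theorem.

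## 1. Introduction

Max-min fuzzy relational equations go back to Sanchez [11] and have the form

$$\max_{j}\min\{a_{ij},x_j\}=b_i,\qquad i=1,\dots,m. \tag{1}$$

The solutions of a consistent system (1) form a finite union of boxes that share their top vertex [3]. The solution set is therefore contractible, and research has concentrated on computational questions. For instance, Li and Jin [8] proved that consistency is NP-complete for the bipolar variant.

For other kinds of equations, the complexity of a solution set is commonly measured by the sum of its Betti numbers. This sum dominates the number of components, and hence the number of isolated solutions. Milnor [9] bounded it for real varieties. Davydow and Grigoriev [2] and Grigoriev and Vorobjov [6] obtained bounds for tropical prevarieties, and in [6] every polyhedral homotopy type is realized by a prevariety. Those results concern min-plus algebra and do not cover max-min equations.

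For graphs, Moon and Moser [10] proved that $n$ vertices allow at most $3^{n/3}$ maximal independent sets. Adamaszek [1] proved the sharp bound $4^{n/5}$ for the sum of the reduced Betti numbers of the independence complex. Gopalan et al. [5] studied the connectivity of the solutions of Boolean formulas.

Ghodousian and Mollakazemiha [4] introduced the system

$$\max_{j}\min\{a_{ij},x_i,x_j\}=b_i,\qquad i=1,\dots,m, \tag{2}$$

where $A=(a_{ij})$ is an $m\times n$ matrix and all data and unknowns lie in $[0,1]$. As in [4], a rectangular system is made square by adding zero columns, or zero rows with right-hand side $0$. We write $S$ for the feasible region.

In [4], three shapes are distinguished for a single equation, $S$ is expressed as a union of boxes, and minimum vertex cover is reduced to maximizing $\sum_j x_j$ over $S$. These boxes need not have a common point. We therefore ask which shapes $S$ can take, and how many components and holes it can have. We ask the same about the *level sets*

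$$\Big\{x\in S:\ \sum_{j\le n}c_jx_j\ge z\Big\},\qquad c\ge0,\ z\in\mathbb R. \tag{3}$$

These include $S$ itself and the optimal and near-optimal sets. We know of no earlier work on these questions. The bounds obtained are listed below, with $\beta$ denoting the sum of the Betti numbers.

| Data | Quantity | Upper bound | Attained |
|---|---|---|---|
| $m=n\ge2$ | $\beta(S)$ | $2^{n-2}$ | exactly |
| any $m$ | $\beta$ of a level set | $Q_n\sim\frac12(1+\sqrt2)^n$ | within a factor $n+1$ |
| $b$ has $k\ge2$ values | components of a level set | $2^{kn/(k+1)}$ | exactly, if $k+1$ divides $n$ |
| $b$ is binary | $\beta$ of a level set | $3^{n/2}$ | within a factor $n+1$, for even $n$ |

Section 2 puts (2) into triangular form, and Section 3 gives two rules for eliminating a variable. Section 4 proves the main bound and settles the case of equality. Section 5 treats level sets and rectangular systems, and Section 6 treats the binary data of the vertex cover problem. An example is given in Section 7.

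## 2. Triangular form of the feasible solutions set

In Sections 2–4 we assume $m=n$. Following [4], let $J_i=\{j:a_{ij}\ge b_i\}$ and $J_i^1=\{j:a_{ij}>b_i\}$. We write $[r]=\{1,\dots,r\}$.

**Definition 1.** An index $i$ is *active* if $b_j<b_i$ for all $j\in J_i$. It is *frozen* if $b_i=1$, or $i\in J_i^1$, or $b_j>b_i$ for some $j\in J_i^1$. Put $X_i=\{b_i\}$ if $i$ is frozen, and $X_i=[b_i,1]$ otherwise.

We number the indices so that $b_1\le\dots\le b_n$, placing active indices first in case of a tie.

**Definition 2.** Let $N_i$ be the set of $j<i$ such that either $j\in J_i^1$, or $b_j=b_i$ and $i\in J_j^1$. Put

$$C_i=\{x: x_j\le b_i\ \ \forall j\in N_i\},\qquad O_i=\begin{cases}\{x:x_j<b_i\ \ \forall j\in J_i\}&\text{if $i$ is active,}\\ \varnothing&\text{otherwise.}\end{cases}$$

Both sets depend only on $x_1,\dots,x_{i-1}$, so we also regard them as subsets of $\mathbb R^{i-1}$.

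**Lemma 1.** We have $O_i\subseteq C_i$. Moreover, $x\in S$ if and only if, for every $i$,

$$x_i\in X_i,\qquad x\notin O_i,\qquad (x_i=b_i\ \text{ or }\ x\in C_i). \tag{4}$$

**Proof.** Equation $i$ is equivalent to three conditions:

- $x_i\ge b_i$;
- $x_j\ge b_i$ for some $j\in J_i$;
- $\min\{x_i,x_j\}\le b_i$ for all $j\in J_i^1$.

Assume $x\ge b$. The second condition is then automatic unless $i$ is active, so it says $x\notin O_i$. An inequality in the third condition says $x_i=b_i$ if $j=i$ or $b_j>b_i$. Otherwise it reads

$$\min\{x_i,x_j\}\le\max\{b_i,b_j\}, \tag{5}$$

and Definition 2 records it at the larger of the two indices. This proves (4).

Finally, let $i$ be active. Any $j<i$ with $b_j=b_i$ is also active, so $i\notin J_j$. Hence $N_i\subseteq J_i$, which gives $O_i\subseteq C_i$. ∎

## 3. Elimination rules

All spaces below are locally closed and semilinear, that is, Boolean combinations of finitely many half-spaces.

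**Definition 3.** Fix a field, and let $H_c^q$ denote cohomology with compact supports. Put $\beta(X)=\sum_q\dim H_c^q(X)$ and $\chi(X)=\sum_q(-1)^q\dim H_c^q(X)$.

For compact $X$ these are the usual total Betti number and Euler characteristic. We use the following standard facts [7, 12]. The use of (F1) for bounding Betti numbers is familiar from complexity theory [14].

- **(F1)** If $F$ is closed in $X$, each of $\beta(X)$, $\beta(F)$, $\beta(X\setminus F)$ is at most the sum of the other two, by the long exact sequence. In particular, if one vanishes, the other two are equal.
- **(F2)** Both $\beta$ and $\chi$ are multiplicative on products. The pair $(\beta,\chi)$ is $(1,1)$ for a compact interval, $(1,-1)$ for an open interval, and $(0,0)$ for a half-open interval.
- **(F3)** $\chi$ is additive over finite partitions.

**Definition 4.** A *lower box* is a product of sets of the form $\varnothing$, $(-\infty,u)$, $(-\infty,u]$ or $\mathbb R$. Let $S_r\subseteq\mathbb R^r$ be the compact set defined by (4) for $i\le r$. Let $M_r$ be the supremum of $\beta(S_r\cap B)$ over all lower boxes $B$.

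Note that $O_r$ is an open lower box and $C_r$ is a closed one. For $r\ge2$, write $B=B'\times B_r$, $Y=S_{r-1}\cap B'$ and $L=X_r\cap B_r$. If $L$ is empty, so is $S_r\cap B$. Otherwise $L$ is $[b_r,u]$ or $[b_r,u)$, and

$$S_r\cap B=\big((Y\setminus O_r)\times\{b_r\}\big)\ \cup\ \big(((Y\cap C_r)\setminus O_r)\times L\big). \tag{6}$$

**Lemma 2 (Rule 1).** If $L=[b_r,u]$ with $u\ge b_r$, then $\beta(S_r\cap B)=\beta(Y\setminus O_r)$.

**Proof.** The first set in (6) is closed in the union. Its complement is a product with the factor $(b_r,u]$, so it has $\beta=0$. Apply (F1). ∎

**Lemma 3 (Rule 2).** If $L=[b_r,u)$ with $u>b_r$, then $\beta(S_r\cap B)=\beta(Y\setminus C_r)$.

**Proof.** The second set in (6) is closed in the union and has $\beta=0$. Since $O_r\subseteq C_r$, its complement is $(Y\setminus C_r)\times\{b_r\}$. Apply (F1). ∎

**Corollary 1.** $M_2\le1$, and $M_r\le2M_{r-1}$ for $r\ge3$.

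**Proof.** Each rule produces a set $Y\setminus K$, where $K$ is an open or closed lower box. If $r=2$, this set is an interval or is empty. In general $\beta(Y\setminus K)\le\beta(Y)+\beta(Y\cap K)\le2M_{r-1}$, because $B'\cap K$ is a lower box. ∎

**Remark 1.** The same proofs apply separately to the part of $S_r$ above any one component of $S_{r-1}$. They also remain valid if $X_1$ is replaced by another compact interval.

## 4. The optimal bound for square systems

**Theorem 1.** If $m=n\ge2$, then $\beta(S)\le2^{n-2}$. In particular, $S$ has at most $2^{n-2}$ components.

**Proof.** We have $\beta(S)\le M_n$, and Corollary 1 applies. ∎

For $n=2$, every consistent system attains this bound. We now determine the extremal systems for $n\ge3$.

**Definition 5.** A system of order $n\ge3$ is a *relay* if the following hold:

- index $1$ is not active;
- every $i<n$ is unfrozen and has $N_i=[i-1]$;
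- every $i\ge3$ is active and has $J_i=[i-1]$.

**Definition 6.** Let $p$ be a point with $p_j=p_r=\max_l p_l=h<1$, where $j\neq r$. The *corner* at $p$ of height $h$ in directions $j,r$ consists of the points obtained by raising one of these two coordinates to a value in $[h,1]$. It is an arc with two arms.

**Lemma 4.** Let $B,K$ be lower boxes, with $K$ open or closed.

**(a)** If $P$ is a compact box, then $\beta((P\cap B)\setminus K)\le1$.

**(b)** If $P$ is a corner, then $\beta((P\cap B)\setminus K)\le2$. Equality requires $K$ to be nonempty and bounded above in both directions of $P$.

**Proof.** **(a)** Both $Y=P\cap B$ and $Y\cap K$ are products of intervals closed at their lower ends. Each has $\beta=1$ if it is nonempty and compact, and $\beta=0$ otherwise. If both are nonempty and compact, the inclusion is a homotopy equivalence, so $\beta(Y\setminus K)=0$. In the remaining cases use (F1).

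**(b)** A difference of two subarcs has at most two components, each an interval. If the stated condition fails, $P\cap K$ is empty or contains a whole arm. The difference then has at most one component. ∎

**Theorem 2.** Let $m=n\ge3$. Then $\beta(S)=2^{n-2}$ if and only if the system is a relay. In that case $S$ has $2^{n-2}$ components, all contractible.

**Proof.** *Preparation.* If index $1$ is active, then $S=\varnothing$. If it is frozen, then $S_2$ is empty or a box, so $M_3\le1$ by the rules and Lemma 4(a). In both cases the system is neither extremal nor a relay, so we exclude them.

Raising $x_1$ to $\max\{x_1,b_2\}$ is a deformation retraction of $S$. We may therefore replace $X_1$ by $[b_2,1]$. Then $S_2$ is a corner if index $2$ is unfrozen and $N_2=\{1\}$. Otherwise it is empty or a box. Consider the following statement.

> $(H_r)$: $S_r$ is a disjoint union of $2^{r-2}$ corners of height $b_r$. Each has directions $j,r$ for some $j<r$, and every $j<r$ occurs.

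Assume $(H_{r-1})$. For a corner $P$ of $S_{r-1}$, let $\widehat P$ be the part of $S_r$ above it. If $r$ is active and $J_r=[r-1]$, then $b_r>b_{r-1}$, and $P\setminus O_r$ consists of two disjoint segments, possibly points. This gives the following description.

> $(*)$: If $r$ is active and $J_r=[r-1]$, then $\widehat P$ has two components, one for each direction $l$ of $P$. The component is a corner of height $b_r$ in directions $l,r$ if $l\in N_r$ and $r$ is unfrozen. Otherwise it is a box.

*Sufficiency.* A relay satisfies $(H_2)$. By $(*)$ it satisfies $(H_r)$ for all $r<n$, and $S_n$ is a disjoint union of $2^{n-2}$ corners or boxes.

*Necessity.* Suppose $\beta(S)=2^{n-2}$. Corollary 1 forces $M_r=2^{r-2}$ for $2\le r\le n$. Since $M_3=2$, Lemma 4(a) gives $(H_2)$.

Assume $(H_{r-1})$, where $3\le r\le n$. By Remark 1 and Lemma 4(b), $\beta(\widehat P\cap B)\le2$ for every $P$ and $B$. A box attaining $M_r$ gives equality for all $2^{r-3}$ corners, whose directions cover $[r-1]$. Since $N_r\subseteq J_r$ for active $r$, one of the following holds:

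- (i) $r$ is active and $J_r=[r-1]$;
- (ii) $r$ is not active and $N_r=[r-1]$.

For $r=n$ we may take $B=\mathbb R^n$. Rule 1 then applies, so (i) holds.

Let $r<n$. Since $M_{r+1}=2^{r-1}$, the rules provide lower boxes $B,K\subseteq\mathbb R^r$, with $K$ open or closed, such that

$$\beta\big((\widehat P\cap B)\setminus K\big)=4\quad\text{for every }P. \tag{7}$$

Suppose (ii) holds. Write $K=K'\times K_r$, $Y=P\cap B'$ and $L=X_r\cap B_r$. By (7) and (F1),

$$\beta(\widehat P\cap B)=\beta(\widehat P\cap B\cap K)=2.$$

As $O_r=\varnothing$, both values must come from Rule 2. Thus $L$ and $L\cap K_r$ are nonempty and half-open. Moreover, each of $Y\setminus C_r$ and $(Y\cap K')\setminus C_r$ consists of two open segments, one in each arm. In particular $P\cap C_r\subseteq B'\cap K'$, so

$$(\widehat P\cap B)\setminus K=\big((Y\setminus K')\times\{b_r\}\big)\ \sqcup\ \big((P\cap C_r)\times(L\setminus K_r)\big).$$

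Here $Y\setminus K'$ consists of at most two half-open segments, and $L\setminus K_r$ is half-open or empty. The set therefore has $\beta=0$, contradicting (7).

So (i) holds. By (7) and Lemma 4, all the components in $(*)$ are corners. Hence $r$ is unfrozen, $N_r=[r-1]$, and $(H_r)$ holds. By induction, the system is a relay. ∎

**Corollary 2.** Let $n\ge2$ and $0=b_1<b_2<\dots<b_n=1$. Let $a_{ij}=1$ for $j<i$ and $a_{ij}=0$ otherwise. Then (2) has exactly $2^{n-2}$ solutions.

**Proof.** For $n=2$ the only solution is $(1,1)$. For $n\ge3$ the system is a relay, and its second equation already forces $x_1\ge b_2$. Since $b_n=1$, the last application of $(*)$ produces points. ∎

## 5. Level sets and rectangular systems

From now on $m$ is arbitrary. An *up-set* is a set $U$ such that $x\in U$ and $y\ge x$ imply $y\in U$.

**Definition 7.** Let $G$ be a graph on $[n]$ and let $b_1,\dots,b_n<1$. Let $D$ be the set of $x\in\prod_j[b_j,1]$ satisfying (5) on every edge of $G$. A *graph region of order $n$* is a set $D\cap U$, where $U$ is a closed semilinear up-set. A region of order $0$ is a point or is empty.

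The slice $x_j=b_j$ of a graph region is a graph region of order $n-1$, because the inequalities at $j$ hold automatically on it.

**Lemma 5.** Every level set (3) deformation retracts onto a graph region of order at most $n$, whose lower bounds are among $b_1,\dots,b_n$. If $m\le n$, it equals such a region once constant coordinates are omitted.

**Proof.** A variable $x_i$ with $i>n$ affects only its own equation. That equation is $\min\{x_i,\ell_i(x)\}=b_i$, where $\ell_i(x)=\max_{j\le n}\min\{a_{ij},x_j\}$. Lowering these variables to $b_i$ is a deformation retraction, after which the equations become $\ell_i(x)\ge b_i$.

Now apply Lemma 1 to the first $n$ equations and omit the frozen coordinates. The conditions $\ell_i(x)\ge b_i$, $x\notin O_i$ and $\sum c_jx_j\ge z$ define a closed up-set. ∎

### 5.1. Betti numbers

**Definition 8.** Let $Q_0=Q_1=1$ and $Q_n=2Q_{n-1}+Q_{n-2}$. Thus $Q_n=\frac12\big((1+\sqrt2)^n+(1-\sqrt2)^n\big)$.

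**Theorem 3.** For any $m$, every level set has $\beta\le Q_n$.

**Proof.** We prove the bound for a graph region $Z$ by induction on its order. Order $0$ is clear. Choose $v$ with $b_v$ least. If $v$ is isolated, raising $x_v$ to $1$ retracts $Z$ onto a region of order $n-1$.

Otherwise, let $i$ be a neighbour of $v$ with $b_i$ least. By (5), $Z=Z'\cup Z''$, where

$$Z'=Z\cap\{x_v\le b_i\},\qquad Z''=Z\cap\{x_i=b_i\}.$$

The set $Z''$ is a region of order $n-1$. When $x_v\le b_i$, all inequalities at $v$ hold automatically. Raising $x_v$ to $b_i$ therefore retracts $Z'$ and $Z'\cap Z''$ onto regions of orders $n-1$ and $n-2$. Applying (F1) twice gives

$$\beta(Z)\le\beta(Z')+\beta(Z'')+\beta(Z'\cap Z'')\le2Q_{n-1}+Q_{n-2}.\qquad ∎$$

**Theorem 4.** **(a)** For every $n$, some square system of order $n$ has a level set of $\sum_jx_j$ with $\beta\ge Q_n/(n+1)$.

**(b)** Some system with $n$ columns has $\beta(S)\ge(1+\sqrt2)^{\,n-O(\sqrt n\log n)}$.

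**Proof.** Let $\Sigma_k$ be the system of order $k$ with

$$b_i=\frac{i-1}{k},\qquad a_{ij}=1\ (j<i),\qquad a_{ii}=b_i,\qquad a_{ij}=0\ (j>i).$$

Its solutions are the vectors $x\ge b$ for which the intervals $(i-1,kx_i)$ are pairwise disjoint.

Call $(t-1,t)$ *slot* $t$, for $t\in[k]$. An interval meeting a slot covers an initial part of it, so at most one interval meets each slot. Let $s_t$ be the length covered in slot $t$, with a plus sign if interval $t$ covers it and a minus sign if an earlier interval does. The map $x\mapsto s$ is a continuous bijection, hence a homeomorphism, onto

$$\{s\in[-1,1]^k:\ s_1\ge0,\ \text{ and } s_t<0\Rightarrow|s_{t-1}|=1\}.$$

Furthermore, $k\sum_i(x_i-b_i)=\sum_t|s_t|$.

Call slot $t$ *deficient* if $|s_t|<1$. Let $E_R$ be the set of points whose set of deficient slots is $R$. It is a product, with the following factor at $t$.

| | $t\notin R$ | $t\in R$ |
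|---|---|---|
| $t=1$ or $t-1\in R$ | $\{1\}$ | $[0,1)$ |
| otherwise | $\{-1,1\}$ | $(-1,1)$ |

Hence $\chi(E_R)=(-1)^{|R|}q_R$ with $q_R\ge0$. Here $q_R$ counts the words in $\{+,-,*\}^k$ with stars exactly at $R$, in which the first letter and every letter following a star is $+$. The total number of such words is $1$ for $k=1$ and $3$ for $k=2$. Splitting on the second letter gives the recurrence of Definition 8. Thus $\sum_Rq_R=Q_k$. Also, $q_R=0$ when $|R|>k/2$.

**(a)** Take $k=n$. For an integer $d$, consider the level set $L_d=\{\sum_t(1-|s_t|)\le d\}$. It contains $E_R$ if $|R|\le d$.

If $|R|>d$, partition $E_R\cap L_d$ according to the signs $+,-,0$ of the coordinates. Each part has the form $\{v\in(0,1)^p:\sum v_l\le e\}$ with $e<p$. If nonempty, it is the disjoint union of two relatively open convex sets of dimensions $p$ and $p-1$, so it has $\chi=0$. Therefore

$$\chi(L_d)=\sum_{|R|\le d}(-1)^{|R|}q_R.$$

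Since $L_{-1}=\varnothing$, we obtain

$$\sum_Rq_R=\sum_{0\le d\le n/2}|\chi(L_d)-\chi(L_{d-1})|\le(n+1)\max_d\beta(L_d). \tag{8}$$

**(b)** Take $r$ copies of $\Sigma_k$ in block diagonal form, and fix $d\in\{0,\dots,r\}^k$. Slot $t$ of a copy is full exactly when $x_j\ge t/k$ for some $j\le t$ in that copy. For each $t$ and each set of $d_t+1$ copies, append a row with right-hand side $t/k$. Give it entries $t/k$ in the columns $j\le t$ of those copies, and zeros elsewhere.

By the proof of Lemma 5, the resulting feasible region $S^d$ retracts onto the set where, for each $t$, slot $t$ is deficient in at most $d_t$ copies. By (F2) and (F3),

$$\chi(S^d)=\sum_{e\le d}(-1)^{e_1+\dots+e_k}\,q(e).$$

Here $q(e)$ is the sum of $q_{R_1}\cdots q_{R_r}$ over the tuples in which each $t$ belongs to exactly $e_t$ of the sets. In particular $\sum_eq(e)=Q_k^r$.

Taking differences in all $k$ coordinates gives $q(e)\le2^k\max_d|\chi(S^d)|$. So some $d$ has $\beta(S^d)\ge Q_k^r/(2r+2)^k$. Finally, use $Q_k\ge(1+\sqrt2)^{k-1}$ and take $k=r=\lfloor\sqrt n\rfloor$. The remaining $n-kr$ indices receive zero rows, zero columns and zero right-hand sides. ∎

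### 5.2. Components when the right-hand side has few values

For a graph $H$, let $\Phi_\lambda(H)=\sum_T\lambda^{|T|}$, summed over its maximal independent sets. Let $\Gamma[v]$ denote the closed neighbourhood of $v$. Case 2 below is the usual minimum-degree proof of the Moon–Moser bound [13], with a weight inserted.

**Lemma 6.** Let $\frac32\le\gamma\le2$, $1\le\lambda\le\gamma^2/2$ and $\mu=2\lambda/\gamma$. If $H$ has vertex set $V'\sqcup V''$ with $V'$ independent, then $\Phi_\lambda(H)\le\mu^{|V'|}\gamma^{|V''|}$.

**Proof.** Note that $1\le\lambda\le\mu\le\gamma$. We use induction, starting from the graph with no vertices. Both sides are multiplicative over components, so assume $H$ is connected.

*Case 1: some $v\in V''$ has neighbours in both $V'$ and $V''$.* A maximal independent set avoiding $v$ is maximal in $H-v$. Hence

$$\Phi_\lambda(H)\le\Phi_\lambda(H-v)+\lambda\Phi_\lambda(H-\Gamma[v])\le\mu^{|V'|}\gamma^{|V''|}\Big(\frac1\gamma+\frac{\lambda}{\mu\gamma^2}\Big).$$

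The bracket equals $3/(2\gamma)\le1$.

If Case 1 fails and $V''$ contains an edge, connectedness forces $V'=\varnothing$. So two cases remain.

*Case 2: $V'=\varnothing$.* Let $v$ have minimum degree $s-1$. Every maximal independent set meets $\Gamma[v]$, so

$$\Phi_\lambda(H)\le\lambda\sum_{u\in\Gamma[v]}\Phi_\lambda(H-\Gamma[u])\le s\lambda\gamma^{|V''|-s}.$$

It suffices that $s\le2\gamma^{s-2}$. This holds for $s=1,2$, and then for larger $s$ because $\gamma\ge\frac32$.

*Case 3: $V''$ is independent.* A minimum vertex cover has size $\nu\le\min\{|V'|,|V''|\}$. A maximal independent set is determined by its intersection with this cover, and it has at most $|V'|+|V''|-\nu$ elements. Since $2\lambda=\mu\gamma$,

$$\Phi_\lambda(H)\le(2\lambda)^\nu\lambda^{|V'|-\nu}\lambda^{|V''|-\nu}\le\mu^{|V'|}\gamma^{|V''|}.\qquad ∎$$

**Theorem 5.** Let $k\ge2$, and suppose $b_1,\dots,b_n$ take at most $k$ values below $1$. For any $m$, every level set has at most $2^{kn/(k+1)}$ components. If $m\le n$, the same number bounds the maximal solutions of (2). Both bounds are attained whenever $k+1$ divides $n$.

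**Proof.** Let $D\cap U$ be the region given by Lemma 5. Each of its points is joined, within the region, by a segment to a maximal point of $D$ above it. Its maximal points are also maximal in $D$. It therefore suffices to count the maximal points of $D$.

Choose $h_1<\dots<h_k<h_{k+1}=1$ containing all the lower bounds $b_j$. Put

$$V_t=\{j:b_j=h_t\},\qquad T_t=\{j:b_j\le h_t<x_j\},\qquad T_0=\varnothing.$$

Then $T_t\subseteq T_{t-1}\cup V_t$. A point of $\prod_j[b_j,1]$ lies in $D$ exactly when every $T_t$ is independent.

Let $x$ be maximal. Rounding its coordinates up to $\{h_1,\dots,h_{k+1}\}$ changes no $T_t$, so $x$ is determined by $(T_1,\dots,T_k)$. Moreover, $T_t$ is a maximal independent set of $G[T_{t-1}\cup V_t]$. Indeed, if a vertex $j$ could be added, then $x_j$ could be raised from $h_t$ to $h_{t+1}$.

Set $\gamma=2^{k/(k+1)}\ge\frac32$ and $\lambda_t=2^{(k-t)/(k+1)}$. For $t\in[k]$ we have $1\le\lambda_t\le\gamma^2/2$ and $\lambda_{t-1}=2\lambda_t/\gamma$. Let $W_t$ be the sum of $\lambda_t^{|T_t|}$ over all sequences $(T_1,\dots,T_t)$ with the above maximality property, and let $W_0=1$. Lemma 6, with $V'=T_{t-1}$ and $V''=V_t$, gives $W_t\le\gamma^{|V_t|}W_{t-1}$. Since $\lambda_k=1$, the number of full sequences is $W_k\le\gamma^n$.

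For sharpness, take the system of order $k+1$ with $b=(0,0,\frac1k,\dots,\frac{k-1}k)$ and with $A$ defined from $b$ as in $\Sigma_k$. The objective $\sum x_j$ is maximal exactly when all $k$ slots are full. The first slot is covered by one of the first two intervals. Each later slot is covered by its own interval or by the one covering the preceding slot. So there are exactly $2^k$ optimal points, all of them maximal solutions. Now take $n/(k+1)$ diagonal copies. ∎

## 6. An important special case: binary data and vertex cover

The vertex cover problem in [4] has $b=0$, with $A$ the adjacency matrix of a graph. Its feasible points are the vectors with independent support. The upper bound below adapts the minimum-degree argument of [1].

**Theorem 6.** If $b_1,\dots,b_n\in\{0,1\}$, then for any $m$ every level set has $\beta\le3^{n/2}$. For even $n$, the vertex cover problem of a perfect matching has a level set with $\beta\ge3^{n/2}/(n+1)$.

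**Proof.** We use induction on the order of a graph region $Z$ with all $b_j=0$. Let $v$ have minimum degree $\delta$ and neighbours $u_1,\dots,u_\delta$. Put $Z_l=Z\cap\{x_{u_1}=\dots=x_{u_l}=0\}$, with $Z_0=Z$. Raising $x_v$ to $1$ retracts $Z_\delta$ onto a region of order $n-\delta-1$.

Let $Y_l$ be the part of $Z_{l-1}$ on which all neighbours of $u_l$ vanish. Then $Z_{l-1}\setminus Z_l$ is $Y_l$ with its slice $x_{u_l}=0$ removed. Also, $Y_l$ retracts onto its slice $x_{u_l}=1$. Both slices are regions of order at most $n-\delta-1$. By (F1),

$$\beta(Z)\le(2\delta+1)\,3^{(n-\delta-1)/2}\le3^{n/2}.$$

For a perfect matching, assign the coordinate $s=x_u-x_v$ to each edge $uv$. This identifies $S$ with $[-1,1]^{n/2}$, and the objective with $\sum|s_t|$. The argument leading to (8) applies with $q_R=2^{n/2-|R|}$, and these numbers sum to $3^{n/2}$. ∎

**Theorem 7.** **(a)** Every nonempty compact polyhedron is homeomorphic to the feasible region of a system with binary $A$ and $b=(0,\dots,0,1)$.

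**(b)** Deciding whether $S$ is connected is PSPACE-hard, even for binary $A$ and $b$.

**Proof.** **(a)** Triangulate the polyhedron. Its barycentric subdivision is the independence complex of the graph that joins incomparable nonempty faces. To the vertex cover system of this graph, append a row of ones with right-hand side $1$. The new variable must equal $1$. The other variables range over the vectors with independent support and $\max_jx_j=1$. The map $x\mapsto x/\sum_jx_j$ is a homeomorphism from this set onto the independence complex.

**(b)** The solution graph of a 3-CNF formula joins satisfying assignments that differ in one variable. Deciding whether it is connected is PSPACE-complete [5]. We may assume that no clause contains complementary literals.

Take the vertex cover system of the matching that joins each literal to its negation. For each clause, append its incidence row with right-hand side $1$. In the cube coordinates of Theorem 6, $S$ is the union of the faces on which every clause has a literal fixed to be true. The 1-skeleton of this cubical complex is the solution graph, so one is connected exactly when the other is. ∎

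## 7. Numerical example

**Example 1.** Let

$$A=\begin{bmatrix}0&0&0&0\\1&0&0&0\\1&1&0&0\\1&1&1&0\end{bmatrix},\qquad b^T=[\,0,\ 0.3,\ 0.6,\ 1\,].$$

Indices $2,3,4$ are active, only index $4$ is frozen, and the system is a relay. The set $S_2$ is the corner at $(0.3,0.3)$. Removing $O_3$ cuts it in two, and $S_3$ consists of the corners at $(0.6,0.3,0.6)$ and $(0.3,0.6,0.6)$. Removing $O_4$ leaves their endpoints, so

$$S=\{(1,0.3,0.6,1),\ (0.6,0.3,1,1),\ (0.3,1,0.6,1),\ (0.3,0.6,1,1)\}.$$

Thus $\beta(S)=4=2^{n-2}$.

Now lower $a_{31}$ to $0.6$. Then $N_3=\{2\}$, and the system is no longer a relay. The first two solutions become joined by two segments meeting at $(1,0.3,1,1)$, while the other two remain isolated. Hence $\beta(S)=3$, in agreement with Theorem 2.

## 8. Conclusion

The feasible region of (2) can have the shape of any compact polyhedron. For square systems, its largest total Betti number is exactly $2^{n-2}$, and for $n\ge3$ only relays attain it. For level sets and for systems with arbitrarily many rows, the growth rate is $1+\sqrt2$. For level sets with a binary right-hand side it is $\sqrt3$. With $k\ge2$ right-hand-side values, the number of components of a level set has growth rate $2^{k/(k+1)}$. The exact maxima in Theorems 3 and 6 were determined only up to a linear factor, and objectives with negative coefficients were not treated.

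## References

[1] M. Adamaszek, Extremal problems related to Betti numbers of flag complexes, Discrete Applied Mathematics 173 (2014) 8–15.

[2] A. Davydow, D. Grigoriev, Bounds on the number of connected components for tropical prevarieties, arXiv:1511.06609.

[3] A. Di Nola, S. Sessa, W. Pedrycz, E. Sanchez, Fuzzy Relation Equations and Their Applications to Knowledge Engineering, Kluwer, 1989.

[4] A. Ghodousian, M. Mollakazemiha, Solving linear objective optimization problem subjected to novel max-min fuzzy relational equalities as a generalization of the vertex cover problem, arXiv:2309.12185.

[5] P. Gopalan, P. G. Kolaitis, E. Maneva, C. H. Papadimitriou, The connectivity of Boolean satisfiability: computational and structural dichotomies, SIAM Journal on Computing 38 (2009) 2330–2355.

[6] D. Grigoriev, N. Vorobjov, Upper bounds on Betti numbers of tropical prevarieties, arXiv:1709.08594.

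[7] B. Iversen, Cohomology of Sheaves, Springer, 1986.

[8] P. Li, Q. Jin, On the resolution of bipolar max-min equations, Kybernetika 52 (2016) 514–530.

[9] J. Milnor, On the Betti numbers of real varieties, Proceedings of the American Mathematical Society 15 (1964) 275–280.

[10] J. W. Moon, L. Moser, On cliques in graphs, Israel Journal of Mathematics 3 (1965) 23–28.

[11] E. Sanchez, Resolution of composite fuzzy relation equations, Information and Control 30 (1976) 38–48.

[12] L. van den Dries, Tame Topology and O-minimal Structures, Cambridge University Press, 1998.

[13] D. R. Wood, On the number of maximal independent sets in a graph, arXiv:1104.1243.

[14] A. C. Yao, Decision tree complexity and Betti numbers, Journal of Computer and System Sciences 55 (1997) 36–43.
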